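\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remarkx}{Remark}
\newenvironment{remark}{\begin{remarkx}\upshape}{\hfill$\triangleleft$\end{remarkx}}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\triangleleft$\medskip}

\title{Stabilization of Analytic Minimum-Phase Normal Forms\\ at an Equilibrium: $C^1$ Output Feedback Suffices\\ and Smooth Output Feedback Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how regular an output feedback stabilizer of an equilibrium can be when the zero dynamics are asymptotically, but not exponentially, stable. For a known plant, we show that a stabilizing and uniformly completely observable state feedback can be replaced, semiglobally, by a $C^1$ dynamic output feedback, provided that the plant and the state feedback are smooth, and analytic near the equilibrium. This covers every analytic minimum-phase normal form with unit high-frequency gain. We then show that $C^1$ cannot be improved to $C^{1,\alpha}$ for any $\alpha>0$. We exhibit a five-dimensional polynomial plant, with relative degree one and globally asymptotically stable zero dynamics, whose equilibrium cannot be made even Lyapunov stable by any finite-dimensional $C^{1,\alpha}$ output feedback, time-invariant or periodic. For this plant the relative linearization error of a stabilizer can decay like any fixed negative power of the logarithm, but not like all of them.
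\end{abstract}

\section{Introduction}

A minimum-phase linear system with known high-frequency gain can be stabilized by feeding back its output and estimates of the output derivatives. The extension of this fact to nonlinear systems was developed in \cite{BI91}, \cite{EK}, \cite{TP95}, \cite{AK}, among many other works. A general form is due to Teel and Praly \cite{TP95}. They consider a state feedback which is uniformly completely observable (UCO), that is, expressible through finitely many derivatives of the input and of the output. If this feedback is also locally {\em exponentially} stabilizing, it can be replaced semiglobally by an output feedback. Otherwise their design gives practical stability, and high gain may indeed leave a nontrivial residual attractor \cite{BCI}. Exponential stability can be dispensed with if the whole state is uniformly observable \cite{TP94}, and certain singularities of the observability map can be tolerated \cite{JG}, \cite{GK}. It remains a hypothesis in recent separation principles for non-uniformly observable systems \cite{ABGSS}.

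When neither exponential stability nor observability is available, the known general designs give up regularity of the regulator. Gain assignment \cite{JTP} and the design of \cite{MPI07} produce regulators which are only continuous. Marconi, Praly and Isidori \cite{MPI10} obtained locally Lipschitz regulators by giving the controller an internal model of the signal through which the zero dynamics act on the output. Their result needs a hypothesis, local exponential reproducibility, which holds under a differential relation \cite{BI04} or a constant rank condition \cite{IPM}. This leaves open whether the loss of smoothness comes from the methods or from the problem. In its simplest form the question is: {\em can the equilibrium of every polynomial minimum-phase normal form be stabilized by smooth dynamic output feedback?}

We show that the answer is negative, and we determine how much regularity can be guaranteed.
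\begin{itemize}
\item If a known smooth plant and a smooth stabilizing UCO state feedback are analytic near the equilibrium, there is a semiglobal output feedback stabilizer of class $C^1$ (Theorem \ref{th:pos}). No exponential stability, reproducibility, rank or state observability condition is needed.
\item There is a polynomial, globally minimum-phase plant of relative degree one for which no finite-dimensional $C^{1,\alpha}$ regulator, time-invariant or periodic, makes the equilibrium Lyapunov stable (Theorem \ref{th:neg}). This plant is stabilized by a linear UCO state feedback.
\end{itemize}
Unlike the results of \cite{MPI07}, \cite{MPI10}, the first statement does not cover exosystems, uncertain parameters or general compact attractors.

The closest negative results known to us are of a different kind. In \cite{BAM}, smooth finite-dimensional regulators are shown to be unable to achieve output regulation for all plants in a $C^0$ neighborhood of a given one. In \cite[Ch.~4]{Bor}, a smooth system with a flat output is shown to satisfy no Lipschitz relation among its output derivatives. Theorem \ref{th:neg} concerns local stabilization of a single, exactly known, polynomial plant.

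Section 2 states the two theorems and Section 3 discusses them. Section 4 gives applications. Section 5 constructs the internal models used in the design, and Section 6 studies the zero dynamics of the example. After the conclusions, the two theorems are proved in the appendices.

\medskip\noindent{\bf Notation.} $|\cdot|$ is the Euclidean norm, $L_Fh$ the Lie derivative and $D^+$ the upper right Dini derivative. Smooth means $C^\infty$, and $C^{1,\alpha}$ means that the first derivatives are locally H\"older with exponent $\alpha$. An equilibrium is LAS($\mathcal X$) if it is asymptotically stable and its domain of attraction contains $\mathcal X$. The origin is {\em algebraically attractive} if there are $a,c>0$ such that all solutions starting in some neighborhood of it have norm at most $ct^{-a}$ for all $t>0$.

\section{The framework and the main results}

Consider the smooth system
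\begin{equation}\label{plant}
\dot z=A(z,u),\qquad y=C(z),\qquad z\in\R^n,\ u\in\R^{n_u},\ y\in\R^{n_y},
\end{equation}
with $A(0,0)=0$ and $C(0)=0$. Let $C_0=C$, and let $C_j$ be the smooth functions for which $y^{(j)}=C_j(z,u,\dots,u^{(j-1)})$ along all solutions with smooth inputs.

\medskip\noindent{\em Assumption.} There is a smooth function $\bar u$, with $\bar u(0)=0$, such that:
\begin{itemize}
\item[a)] the origin is asymptotically stable for $\dot z=F(z):=A(z,\bar u(z))$, with domain of attraction $\mathcal D$;
\item[b)] $\bar u$ is UCO, that is, there are an integer $s\ge0$ and a $C^1$ function $\Psi$ such that
\[
\bar u(z)=\Psi\big(C_0(z),\dots,C_s(z,\xi_0,\dots,\xi_{s-1}),\xi\big)
\]
for all $z$ and all $\xi=(\xi_0,\dots,\xi_s)$;
\item[c)] $A$, $C$ and $\bar u$ are real analytic in a neighborhood of the origin. \hfill$\triangleleft$
\end{itemize}

We look for a regulator
\begin{equation}\label{reg}
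\dot\zeta=\Phi(\zeta,y),\qquad u=\Upsilon(\zeta,y),\qquad \zeta\in\R^\nu .
\end{equation}
All regulators in this paper are at least locally Lipschitz. The following scale measures how close a regulator is to its linearization.

\begin{definition}
Let $k>0$. A map $\Theta$ is {\em $k$-log differentiable} at $\chi_0$ if there is a matrix $\Lambda$ such that
\begin{equation}\label{logdiff}
\Theta(\chi_0+\chi)=\Theta(\chi_0)+\Lambda\chi+O\big(|\chi|\,\big|\log|\chi|\big|^{-k}\big)\qquad\text{as }\chi\to0 .
\end{equation}
\end{definition}

A $C^{1,\alpha}$ map, and in particular a $C^2$ map, is $k$-log differentiable at every point for every $k$. The first result is proved in Appendix \ref{app:pos}.

\begin{theorem}\label{th:pos}
Suppose that a), b) and c) hold. There is an integer $\nu$ such that, for all compact sets $\mathcal Z\subset\mathcal D$ and $\mathcal N\subset\R^\nu$, some regulator (\ref{reg}) of class $C^1$ makes the origin of the closed loop LAS($\mathcal Z\times\mathcal N$).

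Suppose in addition that $\Psi$ is $C^2$ and that the origin is algebraically attractive for $F$. Then, for every $k>0$, the same holds with $C^1$ regulators which are $k$-log differentiable at the origin, and with $\nu$ depending on $k$.
\end{theorem}

\begin{remark}
The regulator has state $\zeta=(\xi_0,\dots,\xi_s,\hat a_0,\dots,\hat a_{N-1},\hat b_0,\dots,\hat b_{N-1})$, with $N\ge s+2$, and output $u=\xi_0$. Its equations are
\begin{equation}\label{design}
\begin{aligned}
\dot\xi_j&=\xi_{j+1}\quad(j<s), &\qquad \dot\xi_s&=\hat a_{s+1}-\sum_{i=0}^s g_i\kappa^{s+1-i}(\xi_i-\hat a_i),\\
\dot{\hat a}_j&=\hat a_{j+1}+l_j\kappa^{j+1}(\hat u-\hat a_0), & \dot{\hat b}_j&=\hat b_{j+1}+l_j\lambda^{j+1}(y-\hat b_0)\quad(j<N),
\end{aligned}
\end{equation}
where
\[
\hat a_N:=G_u(\hat a),\qquad \hat b_N:=G_y(\hat b),\qquad \hat u:=\operatorname{sat}\Psi(\hat b_0,\dots,\hat b_s,\xi).
\]
The polynomials $\sigma^{s+1}+g_s\sigma^s+\dots+g_0$ and $\sigma^N+l_0\sigma^{N-1}+\dots+l_{N-1}$ are Hurwitz, sat is a smooth saturation, and $\lambda\gg\kappa\gg1$. The functions $G_u$, $G_y$ are the internal models of Section \ref{sec:models}. They do not depend on $\mathcal Z$ or $\mathcal N$.
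\end{remark}

The second result concerns the polynomial plant
\begin{equation}\label{ex}
\begin{aligned}
\dot p&=\rho^3\Big[Jp+\tfrac12(25v^2-\rho)\,p\Big],\\
\dot v&=\big(p_1^2-2p_2^2-B\rho^2-v^2\big)\,v+y^2,\\
\dot q&=\big(\rho^2(25v^2-\rho)-q^2\big)\,q,\\
\dot y&=q+u .
\end{aligned}
\end{equation}
Here $p\in\R^2$, $v,q,y\in\R$, $\rho=|p|^2$, $Jp=(-p_2,p_1)$ and $B=10^5$. The measured output is $y$. We write $x=(p,v,q)$ for the state of the zero dynamics.

For this result we allow a wider class of regulators. The maps $\Phi$, $\Upsilon$ may depend continuously and $T$-periodically on $t$, and are locally Lipschitz in $(\zeta,y)$ uniformly in $t$. A time-invariant regulator belongs to this class for every $T$. A {\em rest motion} is a $T$-periodic function $\zeta^\star$ such that $(x,y,\zeta)=(0,0,\zeta^\star(t))$ is a solution of the closed loop. The usual case is $\zeta^\star\equiv0$. The regulator is $k$-log differentiable along $\zeta^\star$ if $(\Phi,\Upsilon)(t,\cdot,\cdot)$ satisfies (\ref{logdiff}) at $(\zeta^\star(t),0)$, uniformly in $t$ and with a continuous $\Lambda(t)$.

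\begin{theorem}\label{th:neg}
The origin is globally asymptotically stable and algebraically attractive for the zero dynamics of (\ref{ex}).

Consider any time-invariant or periodic regulator of dimension $\nu\ge0$ which is $(6\nu+5)$-log differentiable along a rest motion $\zeta^\star$. Then there is $\rho^\star>0$ such that every neighborhood of $(0,0,\zeta^\star(0))$ contains the initial state of a closed-loop solution which reaches $|p|^2=\rho^\star$.

In particular, no finite-dimensional regulator of class $C^{1,\alpha}$, $\alpha>0$, time-invariant or periodic, makes the origin a Lyapunov stable equilibrium of the closed loop.
\end{theorem}

The first assertion is proved in Section \ref{sec:ex} and the second in Appendix \ref{app:neg}.

\section{A digression about the two results}

Under a), the perturbed system $\dot z=A(z,\bar u(z)+d)$ is locally input-to-state stable \cite{SW}. That is, there are $r_0>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
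\begin{equation}\label{iss}
|z(t)|\le\max\Big\{\beta(|z(0)|,t),\ \gamma\Big(\sup_{[0,t]}|d|\Big)\Big\}
\end{equation}
whenever $|z(0)|\le r_0$ and $\sup_{[0,t]}|d|\le r_0$. By the small-gain principle \cite{JTP}, a regulator need not reproduce $\bar u(z)$ exactly, as it does in \cite{MPI10}. An error of size $\gamma^{-1}(|z|/2)$ is harmless. If $\gamma$ is bounded by a power, linear internal models reach this accuracy (Remark \ref{rem:lin}). The difficulty arises only in very degenerate cases, where the admissible error is smaller than every power of $|z|$.

Theorem \ref{th:pos} rests on the following alternative. Suppose that the signal to be reproduced is very small, together with its first $N-1$ derivatives. If $z$ is also small, analyticity forces the signal to obey an almost linear differential equation. If $z$ is not small, the signal is below the admissible error, and the model may be wrong about it. In both cases an almost linear model will do, and this gives differentiability at the origin. Away from the origin, the admissible error leaves room for mollification.

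Theorem \ref{th:neg} exploits the range between these two cases. In (\ref{ex}), the vector $p$ rotates slowly. The variable $v$ is amplified during part of each half-turn and damped more strongly during the rest. When $y=0$, it is negligible after one turn, and $\rho$ then decreases. This cancellation is fragile, as in delayed loss of stability \cite{Nei}. The amplification is of order $e^{c/\rho^2}$, so that a small input $y$ can revive $v$ at every half-turn and make $\rho$ increase.

The regulator must therefore reject $q$, which is the only signal that it receives from the zero dynamics. Along suitable solutions $q$ is of order $e^{-1/\rho}$. This is so small that a smooth regulator responds as its linearization does. The linearization has finitely many modes, and so it attenuates $q$ by at most a power of $\rho$. What remains is enough to revive $v$.

\section{Applications}

\subsection{Minimum-phase normal forms}

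Consider the single-input, single-output system
\begin{equation}\label{nf}
\dot x=f(x,y_1),\qquad \dot y_i=y_{i+1}\ \ (i<r),\qquad \dot y_r=q(x,y_1,\dots,y_r)+u,\qquad y=y_1 .
\end{equation}

\begin{corollary}\label{cor:nf}
Let $f$ and $q$ be smooth, analytic near the origin and zero at the origin. Let $x=0$ be asymptotically stable for $\dot x=f(x,0)$, with domain of attraction $\mathcal D_0$. For all compact sets $\mathcal X\subset\mathcal D_0$ and $\mathcal Y\subset\R^r$ there is $\nu$ such that, for every compact $\mathcal N\subset\R^\nu$, some $C^1$ regulator (\ref{reg}) makes the origin LAS($\mathcal X\times\mathcal Y\times\mathcal N$).

If $x=0$ is algebraically attractive for the zero dynamics, the regulator can also be taken $k$-log differentiable at the origin, for any given $k$ and with $\nu$ depending on $k$.
\end{corollary}

\begin{proof}
As in \cite{BI91}, take $\bar u=-q-\sum_{i=1}^r c_ig^{r+1-i}y_i$, where $\sigma^r+c_r\sigma^{r-1}+\dots+c_1$ is Hurwitz and $g\ge1$. Since $q=y^{(r)}-u$, this feedback is UCO with a linear $\Psi$. For initial conditions in $\mathcal Y$ it gives $|y_1(t)|\le ce^{-\vartheta gt}$, with $c,\vartheta>0$ independent of $g$.

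Let $V$ be a proper Lyapunov function of the zero dynamics on $\mathcal D_0$. On a fixed sublevel set, $\dot V\le L_{f(\cdot,0)}V+O(e^{-\vartheta gt})$, so that $V$ increases by at most $O(1/g)$. For large $g$, the solutions from $\mathcal X\times\mathcal Y$ therefore keep $x$ in a compact subset of $\mathcal D_0$ and converge to zero. The origin is stable, since the system is a cascade of asymptotically stable systems. Thus Theorem \ref{th:pos} applies.

Finally, suppose that the zero dynamics are algebraically attractive, with exponent $a$. Compare $x$ on $[(1-\tau)t,t]$ with a solution of the zero dynamics. For small initial conditions, Gronwall's inequality gives
\[
|x(t)|=O\big((\tau t)^{-a}\big)+O\big(e^{L\tau t-\vartheta g(1-\tau)t}\big),
\]
where $L$ is a local Lipschitz constant of $f$. Fixing $\tau>0$ small shows that the cascade is algebraically attractive.
\end{proof}

Together with Theorem \ref{th:neg}, this gives the following description of the example.

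\begin{corollary}
For every $k$, the origin of (\ref{ex}) is semiglobally stabilizable by $C^1$ regulators which are $k$-log differentiable at the origin. Every such regulator has dimension $\nu>(k-5)/6$.
\end{corollary}

\subsection{Regulators with a nontrivial attractor}

The problem posed in \cite{MPI10} asks only for an asymptotically stable set contained in $\{y=0\}$. This admits, for instance, adaptive regulators whose parameters do not converge to a prescribed value. The obstruction persists if the domain of attraction is large enough.

\begin{corollary}
Let (\ref{ex}) be controlled by a time-invariant $C^{1,\alpha}$ regulator (\ref{reg}). The closed loop has no nonempty, compact, asymptotically stable set $\mathcal S\subset\{y=0\}$ whose domain of attraction contains the convex hull of $\mathcal S$.
\end{corollary}

\begin{proof}
Suppose that $\mathcal S$ is such a set. Its domain of attraction is open, and so contains a compact convex neighborhood $\mathcal C$ of $\mathcal S$. The $\omega$-limit set $\omega(\mathcal C)$ is contained in $\mathcal S$. It is compact and invariant and it attracts its neighborhood $\mathcal C$ uniformly, and hence it is stable \cite{Hale}. The solutions in $\omega(\mathcal C)$ are bounded on $\R$ and have $y\equiv0$. Global asymptotic stability of the zero dynamics then gives $x=0$ on $\omega(\mathcal C)$.

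For large $T$, the time-$T$ map sends $\mathcal C$ into itself, and it has a fixed point by Brouwer's theorem. The corresponding periodic solution lies in $\omega(\mathcal C)$ and is thus a rest motion. By Theorem \ref{th:neg}, $\omega(\mathcal C)$ is not stable, a contradiction.
\end{proof}

\section{Differentiable internal models}\label{sec:models}

In this section $F$ is a vector field and $h$ a scalar function. Both are analytic near the origin of $\R^n$ and vanish there. For an integer $N$ we write
\[
H=(h,L_Fh,\dots,L_F^{N-1}h).
\]
The first lemma uses the ideal generated by the differences of the Lie derivatives at two points, a standard tool in observability theory \cite{JG}, \cite{GK}. The step from a stationary chain of ideals to a linear differential relation is used, for other purposes, in \cite{NY}.

\begin{lemma}\label{lem:noether}
Let $m\ge1$ be an integer. For every sufficiently large $N$ there are a monic real polynomial $P$ of degree $N$ and numbers $\ell,R>0$ such that $g:=P(L_F)h$ satisfies
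\begin{equation}\label{twopoint}
|g(z)-g(z')|\le\ell\,(|z|+|z'|)^m\,|H(z)-H(z')|\qquad\text{for }|z|,|z'|\le R .
\end{equation}
\end{lemma}

\begin{proof}
The ring of germs of real analytic functions of $(z,z')$ at $(0,0)$ is Noetherian. Let $\mathfrak m$ be its maximal ideal and $D$ the derivation along $(F(z),F(z'))$. Set $\delta_j=L_F^jh(z)-L_F^jh(z')=D^j\delta_0$, and let $I$ be the ideal generated by all the $\delta_j$. For large $N$ it is generated by $\delta_0,\dots,\delta_{N-1}$.

We have $DI\subset I$, and $D\mathfrak m\subset\mathfrak m$ because $F(0)=0$. Hence $D$ induces a linear map on the finite-dimensional real vector space $I/\mathfrak m^mI$. If $P$ is any monic multiple of its characteristic polynomial, then $P(D)\delta_0\in\mathfrak m^mI$. For $N=\deg P$ large this reads
\[
g(z)-g(z')=\sum_{j<N}c_j(z,z')\,\delta_j(z,z'),\qquad c_j\in\mathfrak m^m,
\]
and (\ref{twopoint}) follows.
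\end{proof}

\begin{proposition}\label{prop:model}
Let $\mu\in\mathcal K_\infty$. For every sufficiently large $N$ there is a globally Lipschitz $C^1$ function $G:\R^N\to\R$, with $G(0)=0$, such that
\begin{equation}\label{model}
|L_F^Nh(z)-G(H(z))|\le\mu(|z|)\qquad\text{for $z$ near }0 .
\end{equation}
If $\mu(r)\ge\exp(-cr^{-1/a})$ for small $r$, with $a,c>0$, and if $k$ is given, then for large $N$ the function $G$ can also be taken $k$-log differentiable at $0$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:noether}, with $m=1$ for the first claim and $m\ge k/a$ for the second. The difference $L_F^Nh-g$ is a linear function of $H$. It is therefore enough to construct a function $G_0$ which approximates $g$ in the same sense.

{\em Construction.} For $j\ge0$ let $R_j=2^{-j}R$ and $\ell_j=\ell(2R_j)^m$. By (\ref{twopoint}), the assignment $H(z)\mapsto g(z)$, for $|z|\le R_j$, is well defined and $\ell_j$-Lipschitz. By McShane's theorem \cite{McS} it extends to an $\ell_j$-Lipschitz function $\Gamma_j$ on $\R^N$. Note that $\Gamma_j(0)=0$.

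Set $s_0=\infty$ and $s_j=4^{-j}\mu(R_j)/(2\ell_0)$ for $j\ge1$. Then $s_{j+1}\le s_j/4$, and $8\ell_0s_j\le\mu(R_j)$ for $j\ge1$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\psi'|\le2$. The functions
\[
\psi_j(\eta)=\psi(|\eta|/s_j)-\psi(|\eta|/s_{j+1}),\qquad j\ge0,
\]
form a partition of unity on $\R^N\setminus\{0\}$. The support of $\psi_j$ lies in $\{s_{j+1}\le|\eta|\le2s_j\}$, each point belongs to at most two supports, and $|\nabla\psi_j(\eta)|\le4/|\eta|$.

Choose $\ell_H>0$ with $|H(z)|\le\ell_H|z|$ for $|z|\le R$. Mollification gives smooth $\ell_j$-Lipschitz functions $\tilde\Gamma_j$ with
\begin{equation}\label{moll}
\sup|\tilde\Gamma_j-\Gamma_j|\le\min\big\{\ell_js_{j+1},\ \tfrac12\mu(s_{j+1}/\ell_H)\big\}.
\end{equation}
Define $G_0=\sum_j\psi_j\tilde\Gamma_j$, with $G_0(0)=0$.

{\em Regularity.} The function $G_0$ is smooth away from $0$. On the support of $\psi_j$ we have $|\tilde\Gamma_j(\eta)|\le2\ell_j|\eta|$, and hence $|\nabla(\psi_j\tilde\Gamma_j)|\le9\ell_j$. Only indices $i\ge j$ contribute when $|\eta|<s_j$. Thus
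\begin{equation}\label{G0}
|G_0(\eta)|\le2\ell_j|\eta|,\qquad|\nabla G_0(\eta)|\le18\ell_j\qquad\text{for }0<|\eta|<s_j .
\end{equation}
Since $\ell_j\to0$, $G_0$ is $C^1$ with $\nabla G_0(0)=0$. The case $j=0$ shows that it is globally Lipschitz.

Under the additional hypothesis on $\mu$, for large $j$ and $s_{j+1}\le|\eta|<s_j$ we have $|\log|\eta||\le|\log s_{j+1}|=O(R_j^{-1/a})$. Hence $\ell_j=O(|\log|\eta||^{-am})$, and (\ref{G0}) gives $k$-log differentiability.

{\em Accuracy.} Let $|z|\le R$ and $\eta=H(z)$, so that $g(z)=\Gamma_0(\eta)$. If $\eta=0$, then $g(z)=0=G_0(\eta)$. Otherwise take any $j$ with $\psi_j(\eta)\ne0$. Then $|z|\ge s_{j+1}/\ell_H$, and (\ref{moll}) gives $|\tilde\Gamma_j(\eta)-\Gamma_j(\eta)|\le\mu(|z|)/2$. If $|z|\le R_j$, then $\Gamma_j(\eta)=g(z)$. If $|z|>R_j$, then $j\ge1$ and
\[
|\Gamma_j(\eta)-g(z)|\le2\ell_0|\eta|\le4\ell_0s_j\le\mu(R_j)/2\le\mu(|z|)/2 .
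\]
Averaging with the weights $\psi_j(\eta)$ gives $|G_0(\eta)-g(z)|\le\mu(|z|)$.
\end{proof}

\begin{remark}\label{rem:lin}
The proof of Theorem \ref{th:pos} uses (\ref{model}) only up to a constant factor, with $\mu(r)=\gamma^{-1}(r/2)$. Suppose that $\gamma(r)=O(r^a)$ for some $a>0$. The operator $L_F$ acts on the $m$-jets of functions at $0$, and its characteristic polynomial $P$ satisfies $P(L_F)h=O(|z|^{m+1})$. For $m+1\ge1/a$ one can therefore take $G$ linear, in the spirit of the finite-order regulation of \cite{HR}. The regulator (\ref{design}) is then as smooth as $\Psi$. Consequently, a plant with the properties of Theorem \ref{th:neg} cannot have a gain $\gamma$ of this kind.
\end{remark}

\section{The example: stability of the zero dynamics}\label{sec:ex}

For $p\ne0$ write $p=\sqrt\rho\,(\cos\theta,\sin\theta)$, and set
\[
w=1/\rho,\qquad X=wv^2,\qquad \varsigma(\theta)=1-3\sin^2\theta=-\tfrac12+\tfrac32\cos2\theta .
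\]
The first three equations of (\ref{ex}) become
\begin{equation}\label{polar}
\begin{aligned}
\dot\theta&=w^{-3},&\qquad \dot v&=\big(\varsigma(\theta)w^{-1}-Bw^{-2}-v^2\big)v+y^2,\\
\dot w&=w^{-3}(1-25X),& \dot q&=-(\dot w+q^2)\,q .
\end{aligned}
\end{equation}

\begin{proposition}
For $y\equiv0$, the origin $x=0$ is globally asymptotically stable. Moreover $|x(t)|=O(t^{-1/8})$, uniformly for initial conditions near the origin.
\end{proposition}

\begin{proof}
Since $p_1^2-2p_2^2-B\rho^2\le\rho-B\rho^2\le1/(4B)$, we have
\[
\tfrac{d}{dt}v^2\le2\big(\tfrac1{4B}-v^2\big)v^2,\qquad\dot\rho=\rho^4(25v^2-\rho),\qquad\tfrac{d}{dt}q^2\le2(25\rho^2v^2-q^2)q^2 .
\]
Hence all solutions are bounded, $\limsup v^2\le1/(4B)$ and $\limsup\rho\le25/(4B)$. Every solution thus enters the forward invariant neighborhood
\[
\mathcal R=\{v^2\le1/B,\ \rho\le25/B\}
\]
of the origin. It is enough to study solutions starting in $\mathcal R$. We claim that they satisfy
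\begin{equation}\label{rhodecay}
\rho(t)\le1.01\,\rho(0),\qquad\rho(t)\le(2t)^{-1/4}.
\end{equation}

This is trivial if $p(0)=0$. Otherwise, $|d\log\rho/d\theta|=|25v^2-\rho|\le2.5\cdot10^{-4}$. Over an angle $2\pi$, each of $\rho$, $w^2$ and $w^3$ therefore varies by less than one percent. During the first turn $t=\int w^3d\theta\le7w(t)^3\le w(t)^4/2$, so (\ref{rhodecay}) holds there.

We next show that $v^2\le\rho^3$ after the first turn. If $v\not\equiv0$, then $v$ never vanishes, and $W=v^{-2}$ satisfies $dW/d\theta\ge-2\varsigma w^2W+2w^3$. Hence
\[
W(\theta)\ge\int_{\theta-2\pi}^{\theta-5}2w(\sigma)^3\exp\Big(-2\int_\sigma^\theta\varsigma w^2\Big)\,d\sigma .
\]
For these $\sigma$ we have $\int_\sigma^\theta\varsigma\le-\frac52+\frac32=-1$. Since $|\varsigma|\le2$, it follows that $\int_\sigma^\theta\varsigma w^2\le w(\theta)^2(-1+0.04\pi)<0$. Thus $W(\theta)\ge2\cdot0.99\,(2\pi-5)\,w(\theta)^3\ge w(\theta)^3$, as required.

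After the first turn we therefore have $\dot\rho\le-\rho^5/2$, that is, $\frac{d}{dt}\rho^{-4}\ge2$. This proves (\ref{rhodecay}).

In $\mathcal R$, both $Y=v^2$ and $Y=q^2$ satisfy $\dot Y\le2(\rho-Y)Y$. Hence $Y(t)\le\max\{Y(0),1.01\rho(0)\}$, which proves stability. On $[t/2,t]$ we have $\rho\le t^{-1/4}$, so there $\dot Y\le-2(Y-t^{-1/4})^2$ whenever $Y\ge t^{-1/4}$. This gives $Y(t)\le t^{-1/4}+t^{-1}$, and proves both convergence and the rate.
\end{proof}

\section{Conclusions}

For analytic plants at an equilibrium, the exponential stability hypothesis in the UCO theorem of \cite{TP95} can be removed, and the regulator can still be taken of class $C^1$. No H\"older continuity of its derivatives can be guaranteed, even locally and for polynomial plants of relative degree one. We have not settled whether Theorem \ref{th:pos} extends to plants with uncertain parameters, or whether (\ref{ex}) can be uniformly stabilized by a smooth regulator with aperiodic time dependence.

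\appendix

\section{Proof of Theorem \ref{th:pos}}\label{app:pos}

The design combines saturated high-gain observers \cite{EK}, \cite{TP95} with high-gain internal models \cite{BI04}. The use of two models, one for $\bar u$ and one for $y$, follows \cite{MPI10}.

\medskip\noindent{\em Step 1: the models.} Take $r_0,\beta,\gamma$ as in (\ref{iss}). We first show that, if the origin is algebraically attractive with exponent $a$, one can take $\gamma(r)=c|\log r|^{-a}$ for small $r$.

Reduce $r_0$ so that $r_0<1$ and the solutions in (\ref{iss}) stay in the neighborhood where the algebraic bound holds. Let $L$ be a local Lipschitz constant of $A(z,\bar u(z)+d)$, let $r=\sup_{[0,t]}|d|>0$, and set $\tau=|\log r|/(2L)$. Over a time at most $\tau$, a perturbed and an unperturbed solution with the same initial state differ by at most $re^{L\tau}=\sqrt r$. Hence $|z(t)|\le\beta(|z(0)|,t)+\sqrt r$ for $t\le\tau$, and $|z(t)|\le O(\tau^{-a})+\sqrt r$ for $t\ge\tau$. This gives (\ref{iss}) with $2\beta$ and the stated $\gamma$.

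In all cases set $\mu(r)=\gamma^{-1}(r/2)$, $a_j=L_F^j\bar u$ and $b_j=L_F^jC$. Write $\mathbf a=(a_0,\dots,a_{N-1})$ and $\mathbf b=(b_0,\dots,b_{N-1})$. Apply Proposition \ref{prop:model} to each component of $\bar u$ and of $C$, with a common $N\ge s+2$. This gives globally Lipschitz $C^1$ maps $G_u$, $G_y$, vanishing at $0$, such that
\begin{equation}\label{moderr}
|a_N(z)-G_u(\mathbf a(z))|+|b_N(z)-G_y(\mathbf b(z))|=O(\mu(|z|)).
\end{equation}
The bound holds near the origin, and hence on every compact set.

The regulator (\ref{design}) is then $C^1$, and its dimension does not depend on $\mathcal Z$ or $\mathcal N$. Under the additional hypotheses of the theorem, the second claim of Proposition \ref{prop:model} applies, and the regulator can be taken $k$-log differentiable at the origin. It remains to prove stability.

\medskip\noindent{\em Step 2: error equations.} By the converse Lyapunov theorem \cite{Kur}, there is a smooth, positive definite, proper function $V$ on $\mathcal D$ with $L_FV<0$ away from $0$. Let $\bar V>0$ bound $V$ on $\mathcal Z$, and let $\mathcal V=\{V\le\bar V+2\}$. Take sat smooth, bounded and equal to the identity on $\bar u(\mathcal V)$. For $\kappa,\lambda\ge1$ define
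\[
e'_j=\kappa^{-j}(\xi_j-a_j(z)),\qquad e''_j=\kappa^{-j}(\hat a_j-a_j(z)),\qquad\varepsilon_j=\lambda^{s-j}(\hat b_j-\bar b_j),
\]
where $\bar b_j=C_j(z,\xi_0,\dots,\xi_{j-1})$ for $j\le s$ and $\bar b_j=b_j(z)$ for $j>s$. With $e=(e',e'')$, the variables $(z,e,\varepsilon)$ are global coordinates for the closed loop, with the same origin. Note that $u=\bar u(z)+e_0'$. On $\mathcal Z\times\mathcal N$ we have $e=O(1)$ and $\varepsilon=O(\lambda^s)$, uniformly in $\kappa$ and $\lambda$.

Suppose that $z\in\mathcal V$ and that $e$ lies in a fixed bounded set. Below, the constants in $O(\cdot)$ do not depend on the gains, and those in $O_\kappa(\cdot)$ may depend on $\kappa$ only. We have $\dot z=F(z)+O(|e|)$, and hence $\frac{d}{dt}a_j=a_{j+1}+O(|e|)$. Also
\[
\kappa^{1-N}|G_u(\hat a)-G_u(\mathbf a(z))|=O(|e|).
\]
Substitution in (\ref{design}), together with (\ref{moderr}), gives
\begin{align*}
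\dot e'_j&=\kappa e'_{j+1}+O(|e|)\qquad(j<s),\\
\dot e'_s&=\kappa\Big(e''_{s+1}-\sum_{i=0}^s g_i(e'_i-e''_i)\Big)+O(|e|),\\
\dot e''_j&=\kappa(e''_{j+1}-l_je''_0)+\kappa l_j(\hat u-\bar u(z))+O\big(|e|+\mu(|z|)\big)\qquad(j<N),
\end{align*}
with $e''_N:=0$. The linear part is $\kappa M_1e$, where $M_1$ is block triangular and Hurwitz.

For $j\le s$ we have $|\hat b_j-\bar b_j|\le|\varepsilon|$. By b) and the choice of the saturation,
\[
\hat u-\bar u(z)=O_\kappa(\min\{|\varepsilon|,1\}).
\]

Since $C_j(z,a_0(z),\dots,a_{j-1}(z))=b_j(z)$, we have $C_j(z,\xi_0,\dots,\xi_{j-1})=b_j(z)+O_\kappa(|e|)$ for $j\le s+1$. Therefore $\frac{d}{dt}\bar b_j-\bar b_{j+1}$ is zero for $j<s$, and is $O_\kappa(|e|)$ for $j\ge s$, where $\lambda^{s-j}\le1$. Moreover
\[
\lambda^{s+1-N}|G_y(\hat b)-G_y(\mathbf b(z))|=O_\kappa(|\varepsilon|+|e|).
\]
Hence, with $\varepsilon_N:=0$,
\[
\dot\varepsilon_j=\lambda(\varepsilon_{j+1}-l_j\varepsilon_0)+O_\kappa\big(|\varepsilon|+|e|+\mu(|z|)\big).
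\]
The linear part is $\lambda M_2\varepsilon$, with $M_2$ Hurwitz.

Choose quadratic norms $E\ge|e|$ and $S\ge|\varepsilon|$ which decay at a rate $\vartheta>0$ along $\dot e=M_1e$ and $\dot\varepsilon=M_2\varepsilon$. Let $\bar E$ bound $E$ on $\mathcal Z\times\mathcal N$ for all $\kappa\ge1$. On $\Omega=\{z\in\mathcal V,\ E\le\bar E+1\}$ we obtain
\begin{align}
\dot V&\le L_FV+c_1E,\label{dV}\\
D^+E&\le-\bar\kappa E+c_2\min\{S,1\}+c_1\mu(|z|),\qquad\bar\kappa:=\vartheta\kappa-c_1,\label{dE}\\
D^+S&\le-(\vartheta\lambda-c_2)S+c_2E+c_2\mu(|z|).\label{dS}
\end{align}
Here $c_1>0$ does not depend on the gains, and $c_2$ depends on $\kappa$ only.

\medskip\noindent{\em Step 3: local analysis.} Let $\bar\kappa\ge8c_1$ and $U=E+\lambda^{-1/2}S$. If $\lambda$ is large, depending on $\kappa$, then (\ref{dE}) and (\ref{dS}) give
\begin{equation}\label{dU}
D^+U\le-\tfrac12\bar\kappa U+2c_1\mu(|z|)\qquad\text{on }\Omega .
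\end{equation}
Along a solution in $\Omega$ we therefore have
\begin{equation}\label{Ubound}
U(t)\le\max\Big\{2U(0)e^{-\bar\kappa t/2},\ \sup_{[0,t]}\mu(|z|)\Big\}.
\end{equation}
Suppose that $|z(0)|,U(0)\le r\le r_0$. As long as the solution stays in $\Omega$ and $U\le r_0$, we can use (\ref{iss}) with $|d|=|e'_0|\le U$. Since $\gamma(\mu(\sigma))=\sigma/2$, (\ref{iss}) and (\ref{Ubound}) yield
\[
|z|\le\bar r:=\max\{\beta(r,0),\gamma(2r)\},\qquad U\le\max\{2r,\mu(\bar r)\}.
\]
Choose $r_1\in(0,r_0]$ such that, for $r\le r_1$, these bounds imply $V<\bar V$, $|z|<r_0$ and $U<\min\{r_0,1\}$. This choice does not depend on the gains. By continuity, the bounds then hold for all $t\ge0$, and the origin is stable.

Restarting (\ref{iss}) and (\ref{Ubound}) at large times gives
\[
\limsup|z|\le\gamma(\limsup U)\le\tfrac12\limsup|z| .
\]
Thus every solution which satisfies $|z|,U\le r_1$ at some time converges to the origin.

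\medskip\noindent{\em Step 4: semiglobal analysis.} Choose $V_1\in(0,\bar V]$ such that $V\le V_1$ implies $|z|\le r_1$. Choose $\delta\in(0,1)$ such that $L_FV\le-2c_1\delta$ on $\{V_1\le V\le\bar V+2\}$. Let $\bar\mu$ be the maximum of $\mu(|z|)$ on $\mathcal V$, and fix $\kappa$ so that
\[
\bar\kappa>c_1\max\{8,\ \bar E,\ 2\bar\mu/\delta,\ 4\bar\mu/r_1\}.
\]
Consider a solution from $\mathcal Z\times\mathcal N$, as long as it stays in $\Omega$. For large $\lambda$, (\ref{dS}) gives $S(t)=O_\kappa(\lambda^se^{-\vartheta\lambda t/2}+\lambda^{-1})$. Hence
\[
\int_0^te^{-\bar\kappa(t-\tau)}\min\{S(\tau),1\}\,d\tau=O_\kappa(\lambda^{-1}\log\lambda),
\]
uniformly in $t$. For large $\lambda$, (\ref{dE}) then gives $E(t)\le\bar Ee^{-\bar\kappa t}+\delta$. By (\ref{dV}),
\[
\dot V\le-c_1\delta+c_1\bar Ee^{-\bar\kappa t}\qquad\text{whenever }V\ge V_1 .
\]
It follows that $V\le\bar V+1$, that $E\le\bar E+\delta$ and that $S$ is bounded. The solution therefore exists for all $t\ge0$ and never leaves $\Omega$.

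The last inequality also shows that $V\le V_1$ for large $t$, while (\ref{dU}) gives $\limsup U\le4c_1\bar\mu/\bar\kappa<r_1$. By Step 3, the solution converges to the origin. \hfill$\triangleleft$

\section{Proof of the instability in Theorem \ref{th:neg}}\label{app:neg}

Let $\eta=\zeta-\zeta^\star(t)$ and $\chi=(y,\eta)\in\R^{\nu+1}$. Then
\begin{equation}\label{lin}
\begin{aligned}
\dot y&=D_c(t)y+C_c(t)\eta+q+\Delta_1(t,\chi),\\
\dot\eta&=B_c(t)y+A_c(t)\eta+\Delta_2(t,\chi),
\end{aligned}
\end{equation}
where the matrices are continuous and $T$-periodic, and $\Delta=(\Delta_1,\Delta_2)=O(|\chi|\,|\log|\chi||^{-6\nu-5})$.

We use the variables of (\ref{polar}). Let $K=3\nu+4$, and let $w^\star$ be a large number depending only on the regulator. It is increased finitely many times below. For $w_0>w^\star$, consider the solutions with
\begin{equation}\label{init}
w(0)=w_0,\qquad\theta(0)=-\tfrac13,\qquad v(0)=0,\qquad q(0)=e^{-w_0}.
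\end{equation}
We shall find $\chi(0)=O(w_0e^{-w_0})$ for which $w$ reaches $w^\star$. These initial states tend to $(0,0,\zeta^\star(0))$ as $w_0\to\infty$, so this proves the theorem with $\rho^\star=1/w^\star$.

Call $[0,\tau]$ {\em admissible} if the solution is defined on it and satisfies
\begin{equation}\label{adm}
w\ge w^\star,\qquad|\chi|\le w^Ke^{-w}.
\end{equation}
In Steps 1--3 we work on an admissible interval. The constants in $O(\cdot)$ and the positive constants $c$ depend only on the regulator, and not on $w^\star$, $w_0$ or $\tau$. By (\ref{adm}), $|\log|\chi||\ge w/2$, and hence
\begin{equation}\label{rem}
\Delta=O(w^{-3\nu-1}e^{-w}).
\end{equation}

\medskip\noindent{\em Step 1: a priori bounds.} From (\ref{polar}) and (\ref{init}) we get $v\ge0$ and
\begin{equation}\label{qform}
q(t)=\exp\Big(-w(t)-\int_0^tq^2\Big)\le e^{-w(t)}.
\end{equation}
At a point where $X=2$ we have $\dot w<0$, and so $\dot X\le-4/w+2\sqrt{2w}\,y^2<0$. Hence $0\le X\le2$, and
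\begin{equation}\label{dw}
\frac{dw}{d\theta}=1-25X\in[-49,1].
\end{equation}
Let $t_j$ be the time at which $\theta=j\pi-\frac13$, and let $w_j=w(t_j)$. We call $[t_j,t_{j+1}]\cap[0,\tau]$ the $j$th half-turn; the last one may be incomplete. On it $w=w_j+O(1)$, and its duration is $O(w_j^3)$.

\medskip\noindent{\em Step 2: each half-turn increases $\rho$.} We prove by induction on $j$ that
\begin{equation}\label{drop}
w_{j+1}\le w_j-1\qquad\text{whenever }t_{j+1}\le\tau .
\end{equation}
By the induction hypothesis, the numbers $w_0,\dots,w_j\ge w^\star$ are at mutual distance at least $1$. Hence
\[
\int_0^{t_{j+1}}q^2=\sum_{i\le j}O(w_i^3e^{-2w_i})\le\log2 ,
\]
and $q(t_j)\ge e^{-w_j}/2$ by (\ref{qform}).

Consider the window $\mathcal I=[t_j,t_j+(\nu+2)T]$. On it, $\theta$ and $w$ change by $O(w_j^{-3})$. We claim that
\begin{equation}\label{seed}
v\ge e^{-3w_j}\quad\text{at some time in }\mathcal I .
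\end{equation}

Suppose not. Then $\frac{d}{dt}w^4=4+O(e^{-w_j})$ on $\mathcal I$, and (\ref{qform}) gives
\[
q(t_j+\sigma)=q(t_j)\big(Q(\sigma)+O(e^{-w_j})\big),\qquad Q(\sigma)=\exp\big(w_j-(w_j^4+4\sigma)^{1/4}\big).
\]
With $\bar w=(w_j^4+4\sigma)^{1/4}$ we have $d/d\sigma=\bar w^{-3}d/d\bar w$. By induction, $Q^{(i)}$ is the product of $(-\bar w^{-3})^iQ$ and a polynomial in $1/\bar w$ with constant term $1$. Thus
\begin{equation}\label{Qder}
Q^{(i)}(\sigma)=(-w_j^{-3})^i\big(1+O(1/w_j)\big),\qquad0\le i\le\nu,\quad0\le\sigma\le(\nu+2)T .
\end{equation}

Let $\Pi(t,t')$ be the transition matrix of $A_c$. Let $P(\lambda)=\sum_{i=0}^\nu P_i\lambda^i$ be the characteristic polynomial of $\Pi(t_j+T,t_j)$, with $P=1$ if $\nu=0$. It does not depend on $t_j$. Set
\[
Z_i=\int_{t_j+iT}^{t_j+(i+1)T}q\,dt,\qquad i=0,\dots,\nu .
\]
We estimate $\sum_iP_iZ_i$ in two ways.

First, write $P(\lambda)=(\lambda-1)^d\tilde P(\lambda)$, with $0\le d\le\nu$ and $\tilde P(1)\ne0$. By the mean value theorem, each $d$th forward difference of the sequence $\int_{iT}^{(i+1)T}Q$ equals $T^{d+1}Q^{(d)}(\sigma)$ at some intermediate point $\sigma$. By (\ref{Qder}),
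\[
\sum_iP_iZ_i=q(t_j)\,\tilde P(1)\,T^{d+1}(-w_j^{-3})^d\big(1+O(1/w_j)\big),
\]
and therefore
\begin{equation}\label{lower}
\Big|\sum_iP_iZ_i\Big|\ge c\,w_j^{-3\nu}e^{-w_j}.
\end{equation}

Second, let $\bar y$ and $\bar\Delta$ be the maxima of $|y|$ and $|\Delta|$ on $[t_j,t_j+(\nu+1)T]$. On this interval, the second equation of (\ref{lin}) gives $\eta(t)=\Pi(t,t_j)\eta(t_j)+O(\bar y+\bar\Delta)$. Integrating the first equation over one period and using periodicity, we find
\[
Z_i=-\Big(\int_{t_j}^{t_j+T}C_c(t)\Pi(t,t_j)\,dt\Big)\,\Pi(t_j+T,t_j)^i\,\eta(t_j)+O(\bar y+\bar\Delta).
\]
By the Cayley--Hamilton theorem, $\sum_iP_iZ_i=O(\bar y+\bar\Delta)$. Comparison with (\ref{lower}) and (\ref{rem}) yields
\[
\bar y\ge c\,w_j^{-3\nu}e^{-w_j}.
\]

By (\ref{lin}) and (\ref{adm}), $\dot y=O(w_j^Ke^{-w_j})$. Hence $|y|$ stays above half of the last bound on a subinterval of $\mathcal I$ of length at least $c\,w_j^{-3\nu-K}$. Consequently
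\[
\int_{\mathcal I}y^2\ge c\,w_j^{-9\nu-K}e^{-2w_j}>e^{-3w_j}.
\]
We have $\varsigma(\theta)\ge2/3$ for $|\theta-j\pi|\le1/3$. So the coefficient of $v$ in (\ref{polar}) is positive on $\mathcal I$, and $\dot v\ge y^2$ there. Thus $v>e^{-3w_j}$ at the end of $\mathcal I$. This contradiction proves (\ref{seed}).

Now, whenever $|\theta-j\pi|\le1/3$ and $0<v^2\le1/(2w_j)$,
\[
\frac{d\log v}{d\theta}\ge w^3\Big(\frac2{3w}-\frac B{w^2}-\frac1{2w_j}\Big)\ge\frac{w_j^2}7 .
\]
Starting from (\ref{seed}), $v^2$ therefore reaches $1/(2w_j)$ within an angle $21/w_j$. It cannot fall below this value before $\theta=j\pi+\frac13$. Hence $X\ge2/5$ for $j\pi-\frac16\le\theta\le j\pi+\frac13$. By (\ref{dw}),
\[
w_{j+1}-w_j\le\pi-25\cdot\tfrac25\cdot\tfrac12<-1,
\]
which is (\ref{drop}).

In particular, an admissible interval contains at most $w_0$ complete half-turns. Its length is thus bounded in terms of $w_0$.

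\medskip\noindent{\em Step 3: the response of the regulator.} By Floquet's theorem, a real $2T$-periodic linear change of variables $\chi\mapsto(\chi_c,\chi_u)$ brings (\ref{lin}) to the form
\[
\dot\chi_c=M_c\chi_c+O(e^{-w}),\qquad\dot\chi_u=M_u\chi_u+O(e^{-w}).
\]
Here we used (\ref{rem}) and (\ref{qform}). The constant matrix $M_c$ carries the eigenvalues with nonpositive real part and $M_u$ the others. Either block may be absent. We have $\|e^{M_ct}\|=O((1+t)^\nu)$ for $t\ge0$, and we choose coordinates in which $\chi_u^{\rm T}M_u\chi_u\ge c|\chi_u|^2$.

Take $\chi_c(0)=0$. Let $t$ lie in the $j$th half-turn and $t'\le t$ in the $i$th, and set $d_i=w_i-w_j$. By (\ref{drop}), $d_i\ge j-i$. Also $w_i\le(1+d_i)w_j$. The $i$th half-turn therefore lasts $O((1+d_i)^3w_j^3)$, and $1+t-t'=O((1+d_i)^4w_j^3)$. Variation of constants gives
\begin{equation}\label{chic}
|\chi_c(t)|=O\Big(w_j^{3\nu+3}e^{-w_j}\sum_{i\le j}(1+d_i)^{4\nu+3}e^{-d_i}\Big)=O\big(w(t)^{K-1}e^{-w(t)}\big),
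\end{equation}
because the $d_i$ are nonnegative and at mutual distance at least $1$.

Set $\omega=w^{-1}e^{w}\chi_u$. For large $w^\star$, the following two facts hold on an admissible interval.
\begin{itemize}
\item[(i)] If $|\omega|\le1$, the second inequality in (\ref{adm}) is strict. This follows from (\ref{chic}).
\item[(ii)] If $|\omega|=1$, then $\frac12\frac{d}{dt}|\omega|^2\ge c-O(1/w)>0$. Here we use $\dot w=O(w^{-3})$.
\end{itemize}

\medskip\noindent{\em Step 4: choice of the initial state.} We use the retract argument of Wa\.zewski \cite{Waz}. Consider the solutions with (\ref{init}), $\chi_c(0)=0$ and $|\omega(0)|\le1$. They have $\chi(0)=O(w_0e^{-w_0})$ and satisfy (\ref{adm}) strictly at $t=0$. Suppose that none of them reaches $w=w^\star$.

All variables are bounded on admissible intervals. By (i), each of these solutions therefore remains defined and admissible as long as $|\omega|\le1$, and for a short time afterwards. But admissible intervals have bounded length. If the block $M_u$ is absent, this is already a contradiction.

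Otherwise each solution reaches $|\omega|=1$ at a finite first time. By (ii), this time depends continuously on $\omega(0)$. It is zero when $|\omega(0)|=1$. The value of $\omega$ at this time thus defines a continuous retraction of the closed unit ball onto its boundary, which is impossible.

Hence one of these solutions reaches $w=w^\star$, and the theorem is proved. \hfill$\triangleleft$

\end{document}
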